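\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\CCV}{\mathrm{CCV}}

\title{An Elementary Proof of the Optimal Bounds for\\ Online Convex Optimization with Adversarial Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In constrained online convex optimization (COCO), a learner commits to an action and is then shown a convex cost and a convex constraint. Sinha and Vaze proved that a first-order policy can achieve $O(\sqrt T)$ regret together with $O(\sqrt T\log T)$ cumulative constraint violation (CCV), in any dimension. Their proof combines an exponential Lyapunov function with the regret bound of AdaGrad. We obtain the same guarantees from a simpler policy, by expanding one squared distance and summing over the rounds. The proof takes about half a page, invokes no regret theorem, and has no parameter to tune. It also gives more: the policy does not need the horizon, its squared violations sum to $O(\log T)$, and its CCV is $O(\sqrt{T\log T})$. We show that this last rate is optimal for deterministic policies in high dimension.
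\end{abstract}

\section{Introduction}

Online convex optimization (OCO) is a repeated game on a convex set $\X$. On round $t$ a policy plays $x_t\in\X$, after which an adversary announces a convex cost $f_t$. The policy is compared with a fixed action $x^\star$ through
\[
\Reg_t(x^\star)=\sum_{\tau=1}^t\big(f_\tau(x_\tau)-f_\tau(x^\star)\big).
\]
In constrained OCO (COCO), the adversary also announces a convex constraint $g_t(x)\le0$, and $x^\star$ must satisfy all these constraints. The policy sees each constraint too late to enforce it, so it is also charged the cumulative constraint violation
\[
\CCV_t=\sum_{\tau=1}^t\big(g_\tau(x_\tau)\big)^+,\qquad (z)^+=\max(z,0).
\]
Suppose that all functions are $G$-Lipschitz and that $\X$ has diameter $D$. The main theorem of \citet[Theorem 1]{SV} gives, for each known horizon $T$, a policy that uses two subgradients and one projection per round and guarantees
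\begin{equation}\label{eq:SV}
\Reg_t(x^\star)\le 2GD(\sqrt t+1)\quad(t\le T),\qquad
\CCV_T\le 4GD\sqrt T\,\ln\big(2(1+2T)\big).
\end{equation}
The purpose of this paper is to give a simpler proof that \eqref{eq:SV} is achievable, with the same assumptions, the same feedback and the same work per round.

\subsection{Related Work}

\paragraph{Unconstrained OCO:} \citet{Zin} proved an $O(\sqrt T)$ regret bound for projected gradient descent by tracking $\|x_t-x^\star\|^2$. \citet{HAK} adapted that calculation to strongly convex costs. Our proof is the same calculation with one extra term. We do not need the finer, data-dependent bounds of AdaGrad \citep{DHS}.

\paragraph{Constrained OCO: (A) Time-invariant constraints:} \citet{MJY} allowed a fixed constraint to be violated in order to avoid projecting onto it. \citet{YL} studied the sum of \emph{squared} violations, using a multiplier proportional to the current violation. A constraint step proportional to the violation goes back to \citet{Pol}. Such steps were combined with gradient steps on a cost by \citet{Ned} offline and by \citet{HA} online; see also \citet{Zha}. We borrow both this step and the squared measure of violation.

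\paragraph{(B) Time-varying constraints:} With $O(\sqrt T)$ regret, \citet{NY} obtained $O(\sqrt T)$ signed violation under Slater's condition, and \citet{Guo} obtained $O(T^{3/4})$ CCV without it. The closest work to ours is \citet{SV}, whose proof is the simplest earlier one that we know for a dimension-free $\tilde O(\sqrt T)$ CCV bound. \citet{SS25} removed the need to know $T$ by using time-varying Lyapunov functions. \citet{YLL} added a regularized dual update, which also handles stochastic constraints. Both build on the Lyapunov method; see Table~\ref{tab}.

Geometric arguments do better when the dimension $d$ is fixed. They give $O(\sqrt T)$ CCV with a constant depending on $d$ \citep{SS26}, and $O(T^{1/3})$ CCV in the plane \citep{BMV}. A factor $\sqrt{\log T}$ is known to be necessary in two related problems. \citet{Agg} finds the rate $\sqrt{T\log T}$ for \emph{signed} violation when constraint values are noisy, with a lower bound that comes from the noise. \citet{SC} prove a $\sqrt{\log T}$ lower bound for a planar problem with shrinking feasible sets.

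\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & CCV & Needs $T$ & Tools\\
\midrule
\citet{SV} & $O(\sqrt T\log T)$ & yes & Lyapunov function, AdaGrad\\
\citet{SS25} & $\tilde O(\sqrt T)$ & no & time-varying Lyapunov functions\\
\citet{YLL} & $O(\sqrt T\log T)$ & no & Lyapunov functions, regularizer, AdaGrad\\
\textbf{This paper} & $O(\sqrt{T\log T})$ & no & squared distance to $x^\star$\\
\bottomrule
\end{tabular}
\caption{Dimension-free results without Slater's condition. All have $O(\sqrt T)$ regret.}
\label{tab}
\end{table}

\subsection{Our Contributions}
\begin{enumerate}
\item We give a short, self-contained proof that \eqref{eq:SV} is achievable (Section~\ref{sec:analysis}). Our policy does not know $T$, and on every round it satisfies $\Reg_t(x^\star)\le2GD\sqrt t$ and $\CCV_t\le GD\sqrt{10\,t\ln(1+\sqrt t)}$. The simplification comes from changing the policy. For completeness, Appendix~\ref{app:original} also verifies \eqref{eq:SV} for the original one.
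\item After one term in the step size is changed, the same proof handles strongly convex costs (Theorem~\ref{thm:sc}).
\item We show that the shorter proof loses only a constant factor. In high dimension, every deterministic policy with $O(\sqrt T)$ regret has worst-case CCV $\Omega(\sqrt{T\log T})$ (Theorem~\ref{thm:lb}).
\end{enumerate}
The proof of the first item does not use the other two, or the Appendix.

\section{The Constrained OCO (COCO) Problem}

\subsection{Assumptions}
We work under the three assumptions of \citet{SV}.

\begin{assumption}[Convexity]\label{a1}
The set $\X\subseteq\mathbb R^d$ is closed and convex, with Euclidean diameter $D\in(0,\infty)$. All $f_t,g_t:\X\to\mathbb R$ are convex.
\end{assumption}
\begin{assumption}[Lipschitzness]\label{a2}
All $f_t$ and $g_t$ are $G$-Lipschitz, where $G>0$.
\end{assumption}
\begin{assumption}[Feasibility]\label{a3}
The set $\X^\star=\{x\in\X: g_t(x)\le0\text{ for all }t\}$ is non-empty.
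\end{assumption}

We write $\nabla f_t(x)$ and $\nabla g_t(x)$ for subgradients of norm at most $G$, and $\mathcal P_\X$ for the Euclidean projection onto $\X$.

\paragraph{Remarks:} Several constraints on one round are handled by taking $g_t$ to be their maximum. Our upper bounds hold for every realized sequence of functions, so the adversary may be adaptive.

\subsection{Online Policy for COCO}
Algorithm~\ref{alg} takes a gradient step on the cost and a gradient step on the constraint. The constraint step is proportional to the current violation $v_t$. The cost step is proportional to $1/w_t$, where $w_t$ is the usual $\sqrt t$ plus a running total $Q_{t-1}$ that grows with each violation.

\begin{algorithm}[ht]
\caption{Online Policy for COCO}\label{alg}
\begin{algorithmic}[1]
\State Choose any $x_1\in\X$ and set $Q_0=0$.
\For{$t=1,2,\ldots$}
\State Play $x_t$ and observe $\nabla f_t(x_t)$, $\nabla g_t(x_t)$ and $v_t=(g_t(x_t))^+/(GD)$.
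\State $w_t=\sqrt t+Q_{t-1}$ \label{line:w}
\State $Q_t=Q_{t-1}+w_tv_t^2/4$
\State $\displaystyle x_{t+1}=\mathcal P_\X\Big(x_t-\frac D{2G}\Big(\frac{\nabla f_t(x_t)}{w_t}+v_t\nabla g_t(x_t)\Big)\Big)$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithm}\label{sec:analysis}

We measure lengths in units of $D$ and function values in units of $GD$, so that $G=D=1$. Fix $x^\star\in\X^\star$, and put $r_t=f_t(x_t)-f_t(x^\star)$ and $\Delta_t=\|x_t-x^\star\|^2$. The assumptions give $r_t\ge-1$ and $\Delta_t,v_t\in[0,1]$.

\subsubsection{The Basic Inequality}

By convexity and $g_t(x^\star)\le0$, we have $\langle\nabla f_t(x_t),x_t-x^\star\rangle\ge r_t$ and $\langle v_t\nabla g_t(x_t),x_t-x^\star\rangle\ge v_t^2$. Projection does not increase the distance to $x^\star$, so expanding the square gives
\begin{equation}\label{eq:step}
\Delta_{t+1}\le \Delta_t-\frac{r_t}{w_t}-v_t^2+\frac14\Big(\frac1{w_t}+v_t\Big)^2
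\le \Delta_t-\frac{r_t}{w_t}-\frac{v_t^2}2+\frac1{2w_t^2}.
\end{equation}
Multiply by $w_t$ and sum over the rounds. Setting $w_0=0$ and dropping the term $-w_t\Delta_{t+1}$, we get
\begin{equation}\label{eq:sum}
\Reg_t(x^\star)+2Q_t\le\sum_{\tau=1}^t(w_\tau-w_{\tau-1})\Delta_\tau+\sum_{\tau=1}^t\frac1{2w_\tau}.
\end{equation}
Since $w_\tau$ is increasing, the first sum is at most $w_t\le\sqrt t+Q_t$. Since $w_\tau\ge\sqrt\tau$, the second is at most $\sqrt t$. Hence
\begin{equation}\label{eq:basic}
\boxed{\ \Reg_t(x^\star)+Q_t\le2\sqrt t.\ }
\end{equation}

\subsubsection{Convex Cost and Convex Constraint Functions}

\paragraph{Bounding the Regret:} As $Q_t\ge0$, Eqn.~\eqref{eq:basic} gives $\Reg_t(x^\star)\le2\sqrt t$.

\paragraph{Bounding the CCV:} As $w_t\ge1+Q_{t-1}$, we have $1+Q_t\ge(1+Q_{t-1})(1+v_t^2/4)$. Iterating this, and using $\Reg_t(x^\star)\ge-t$ in \eqref{eq:basic}, we find
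\begin{equation}\label{eq:prod}
\prod_{\tau=1}^t\Big(1+\frac{v_\tau^2}4\Big)\le1+Q_t\le1+2\sqrt t+t=(1+\sqrt t)^2 .
\end{equation}
For $z\in[0,1]$ we have $\ln(1+z/4)\ge z/(4+z)\ge z/5$. Taking logarithms therefore gives $\sum_{\tau\le t}v_\tau^2\le10\ln(1+\sqrt t)$. Finally, $\CCV_t^2\le t\sum_{\tau\le t}v_\tau^2$ by Cauchy--Schwarz. Restoring the units, we have proved the main theorem.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a1}--\ref{a3}, Algorithm~\ref{alg} satisfies, for all $t\ge1$ and $x^\star\in\X^\star$,
\[
\Reg_t(x^\star)\le2GD\sqrt t,\qquad \CCV_t\le GD\sqrt{10\,t\ln(1+\sqrt t)}.
\]
Moreover, $\sum_{\tau=1}^t\big((g_\tau(x_\tau))^+\big)^2\le10\,G^2D^2\ln(1+\sqrt t)$.
\end{theorem}

These bounds imply \eqref{eq:SV}, constants included, for every $T\ge1$. Indeed, $L=\ln(2(1+2T))$ exceeds both $1$ and $\ln(1+\sqrt T)$, so $\sqrt{10\ln(1+\sqrt T)}\le\sqrt{10L}\le4L$.

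\paragraph{Remarks:} The rule for $w_t$ can be read off from the proof. Eqn.~\eqref{eq:sum} holds for any positive weights, with $2Q_t=\frac12\sum_{\tau\le t} w_\tau v_\tau^2$. Thus a violation \emph{improves} the regret bound by $w_tv_t^2/2$, because the constraint step moves towards every feasible point. Raising the weight by one unit worsens the bound by at most one unit. The policy spends half of each improvement on raising the weight and keeps the other half. Appendix~\ref{app:compare} compares this with the original proof.

\subsubsection{Strongly Convex Cost and Convex Constraint Functions}

Suppose now that $f_t(y)\ge f_t(x)+\langle\nabla f_t(x),y-x\rangle+\frac\alpha2\|y-x\|^2$ for all $x,y\in\X$ and all $t$, where $\alpha>0$. For this case \citet[Theorem 2]{SV} switch to a quadratic Lyapunov function. Here it suffices to replace $\sqrt t$ by a linear function of $t$.

\begin{theorem}\label{thm:sc}
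Let Assumptions \ref{a1}--\ref{a3} hold with $\alpha$-strongly convex costs. Replace line~\ref{line:w} of Algorithm~\ref{alg} by $w_t=\frac{\alpha D}{2G}t+Q_{t-1}$. Then, for all $t\ge1$ and $x^\star\in\X^\star$,
\[
\Reg_t(x^\star)\le\frac{G^2}\alpha(1+\ln t),\qquad
\CCV_t\le GD\sqrt{10\,t\ln\Big(1+\frac{2Gt}{\alpha D}\Big)}.
\]
If $\sup_{x^\star\in\X^\star}\Reg_t(x^\star)\ge0$ on some round $t$, then $\CCV_t\le 3G^2(1+\ln t)/\alpha$ on that round.
\end{theorem}
The proof is in Appendix~\ref{app:sc}.

\subsection{Lower Bounds}

\citet[Theorem 3]{SV} give an $\Omega(\sqrt T)$ lower bound by constraining a fresh coordinate on each round. We repeat that device over logarithmically many phases, and use the costs to draw the policy into each new block of coordinates.

\begin{theorem}\label{thm:lb}
Let $1\le R\le T/12$ and $\X=\{x\in\mathbb R^T:x\ge0,\ \|x\|\le1\}$. Suppose that a deterministic policy guarantees $\sup_{x^\star\in\X^\star}\Reg_T(x^\star)\le R$ for every sequence of linear $1$-Lipschitz costs and constraints. Then, on some such sequence,
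\[
\CCV_T\ge\frac18\sqrt{T\Big\lfloor\log_2\frac T{6R}\Big\rfloor}.
\]
\end{theorem}
For $R=O(\sqrt T)$, and even for $R=T^{1-\epsilon}$ with fixed $\epsilon\in(0,1)$, this matches Theorem~\ref{thm:main} up to a constant factor. The proof is in Appendix~\ref{app:lb}.

\section{Conclusion}
The textbook analysis of gradient descent is enough for COCO, provided that the constraint step is proportional to the violation and part of the resulting progress is used to shorten later cost steps. For deterministic policies with $O(\sqrt T)$ regret, it yields the optimal dimension-free CCV, $\Theta(\sqrt{T\log T})$. We have not examined whether the argument also shortens the analysis of projection-free or bandit policies.

\appendix
\section{Appendix}

\subsection{Comparison with Previous Works}\label{app:compare}

The proof of \citet{SV} has four ingredients:
\begin{enumerate}
\item a Lyapunov function $\Phi$ of the accumulated violation, with its drift inequality;
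\item surrogate costs, with a decomposition of their regret;
\item the AdaGrad regret theorem, used because the surrogate gradients grow with $\Phi'$;
\item the choice $\Phi(x)=e^{\lambda x}-1$, with $\lambda$ tuned to $T$ so that $\Phi$ absorbs a term $\sqrt T\,\Phi'$.
\end{enumerate}
In \eqref{eq:step}, the constraint step gains $v_t^2$ to first order and loses at most $v_t^2/2$ to second order. It pays for itself on the round in which it is taken. No term like $\sqrt T\,\Phi'$ accumulates, and so the third and fourth ingredients disappear. Moreover, $Q_t$ is \emph{defined} as half of the surplus in \eqref{eq:sum}. Nothing has to be compared with a prescribed potential, and so the first and second ingredients disappear as well.

We keep two ideas of \citet{SV}. One is to bound the regret plus a non-negative measure of violation by a single inequality, and then to use $\Reg_t\ge-t$. The other is that the weight of the constraint relative to the cost should grow geometrically as violations accumulate. Here that growth appears in \eqref{eq:prod}, as a consequence of the definition of $w_t$.

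\subsection{The Original Policy}\label{app:original}

This subsection verifies \eqref{eq:SV} for the policy of \citet{SV} itself. It is their argument with the AdaGrad bound written out, and we claim no novelty for it.

Use the units and the notation $r_t,v_t,\Delta_t$ of Section~\ref{sec:analysis}. Let $\lambda=1/(2\sqrt T)$ and $E_t=\exp(\lambda\,\CCV_t/2)$, so that $E_0=1$. Their policy is
\[
x_{t+1}=\mathcal P_\X\Big(x_t-\frac{h_t}{2u_t}\Big),\qquad
h_t=\nabla f_t(x_t)+\lambda E_t\nabla (g_t^+)(x_t),\qquad
u_t=\Big(\frac12\sum_{\tau\le t}\|h_\tau\|^2\Big)^{1/2},
\]
with no move while $u_t=0$. Convexity gives $r_t+\lambda E_tv_t\le\langle h_t,x_t-x^\star\rangle$. Also $\|h_t\|^2=2(u_t^2-u_{t-1}^2)\le4u_t(u_t-u_{t-1})$. Expanding $\Delta_{t+1}$ as in \eqref{eq:step} therefore yields
\[
r_t+\lambda E_tv_t\le u_t(\Delta_t-\Delta_{t+1})+(u_t-u_{t-1}).
\]
This also holds when $u_t=0$, since then $h_t=0$. Next, $1-e^{-z}\le z$ gives $2(E_t-E_{t-1})\le\lambda E_tv_t$. Summing as in \eqref{eq:sum}, and using $\|h_\tau\|\le1+\lambda E_t$ for $\tau\le t\le T$, we obtain
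\[
\Reg_t(x^\star)+2(E_t-1)\le2u_t\le\sqrt{2t}\,(1+\lambda E_t)\le\sqrt{2t}+E_t .
\]
Hence $\Reg_t(x^\star)+E_t\le2(\sqrt t+1)$, which gives the regret bound in \eqref{eq:SV}. With $\Reg_T(x^\star)\ge-T$, it also gives $E_T\le T+2\sqrt T+2\le2(1+2T)$. The CCV bound follows because $\CCV_T=4\sqrt T\ln E_T$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:sc}}\label{app:sc}

In the units of Section~\ref{sec:analysis}, the strong convexity parameter is $\mu=\alpha D/G$, and $w_t=\mu t/2+Q_{t-1}$. Write $H=1+\ln t$.

\paragraph{Bounding the Regret:} Eqn.~\eqref{eq:step} now holds with $r_t+\mu\Delta_t/2$ in place of $r_t$. The coefficients of $\Delta_\tau$ in \eqref{eq:sum} become $w_\tau-w_{\tau-1}-\mu/2$. They are non-negative and add up to $Q_{t-1}\le Q_t$. Since $\sum_{\tau\le t}1/w_\tau\le2H/\mu$, we obtain
\begin{equation}\label{eq:sc}
\Reg_t(x^\star)+Q_t\le H/\mu ,
\end{equation}
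which gives the regret bound.

\paragraph{Bounding the CCV:} As $w_t\ge\mu/2+Q_{t-1}$, the quantity $\mu/2+Q_t$ grows by a factor of at least $1+v_t^2/4$ on round $t$. By \eqref{eq:sc}, $Q_t\le t+H/\mu$. Since $H\le t$,
\[
\prod_{\tau\le t}\Big(1+\frac{v_\tau^2}4\Big)\le1+\frac{2Q_t}\mu\le1+\frac{2t}\mu+\frac{2H}{\mu^2}\le\Big(1+\frac{2t}\mu\Big)^2 .
\]
We conclude exactly as after \eqref{eq:prod}. If the worst-case regret is non-negative, then \eqref{eq:sc} gives $Q_t\le H/\mu$, and Cauchy--Schwarz gives
\[
\CCV_t^2\le\Big(\sum_{\tau\le t}w_\tau v_\tau^2\Big)\Big(\sum_{\tau\le t}\frac1{w_\tau}\Big)\le4Q_t\cdot\frac{2H}\mu\le\frac{8H^2}{\mu^2}.
\]
Multiplying the regret and the CCV by $GD$ restores the units. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:lb}}\label{app:lb}

Let $K=\lfloor\log_2(T/(6R))\rfloor$ and $n=\lfloor T/(2K)\rfloor$. Then $1\le K\le T/2$, so $n\ge1$ and $n\ge T/(4K)$. Choose $K$ disjoint blocks of $2n$ coordinates each. We write $x(i)$ for the $i$th coordinate of $x$.

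\paragraph{Input:} The adversary plays $K$ phases. At the start of phase $j$, the active set $A$ is the $j$th block. After seeing $x_t$, the adversary plays one of two kinds of round.
\begin{itemize}
\item \emph{Cut round.} If $x_t(i)\ge1/(4\sqrt n)$ for some $i\in A$, it picks one such $i$, reveals $f_t=0$ and $g_t(x)=x(i)$, and deletes $i$ from $A$.
\item \emph{Cost round.} Otherwise, it reveals $g_t=0$ and $f_t(x)=-\frac1{\sqrt{2n}}\sum_{i\in A}x(i)$. Since $|A|\le 2n$, we then have $f_t(x_t)\ge-1/(2\sqrt2)$.
\end{itemize}
A phase ends with its $n$th cut. After phase $K$, all functions are zero. Play stops after round $T$ in any case. All functions are linear and $1$-Lipschitz, and the origin is feasible.

\paragraph{All phases finish:} Let $M_j$ be the number of cost rounds played in phases $1,\dots,j$, with $M_0=0$. We claim that $M_j\le2M_{j-1}+3R$. This is clear if phase $j$ is never reached.

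Otherwise, consider the input that agrees with ours through the last played round of phase $j$ and is zero afterwards. The policy is deterministic, so it behaves identically on the common part. Choose $n$ coordinates of block $j$ that are never cut, and let $x^\star$ equal $1/\sqrt n$ on them and $0$ elsewhere. This point is feasible. Its cost is $-1/\sqrt2$ on each cost round of phase $j$, and $0$ on all other rounds. The regret guarantee for this input gives
\[
R\ge\frac{M_j-M_{j-1}}{\sqrt2}-\frac{M_j}{2\sqrt2}=\frac{M_j-2M_{j-1}}{2\sqrt2},
\]
which proves the claim. Hence $M_K\le3R(2^K-1)<T/2$. There are at most $Kn\le T/2$ cut rounds. The phases thus occupy fewer than $T$ rounds, so all of them finish.

\paragraph{Bounding the CCV:} Each of the $Kn$ cut rounds has violation at least $1/(4\sqrt n)$. Therefore $\CCV_T\ge K\sqrt n/4\ge\sqrt{KT}/8$. \hfill$\blacksquare$

\end{document}
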